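\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cale}{\mathcal{E}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\crc}[1]{\ensuremath{\cale\text{-}\mathrm{CRC}_{\leq #1}}}
\newcommand{\pcrc}[1]{\ensuremath{\cale\text{-\$}\mathrm{CRC}_{\leq #1}}}
\newcommand{\cond}[1]{\textup{\textsc{#1}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\LANGDEF}[3]{\begin{center}\small
\begin{tabularx}{0.98\columnwidth}{lX}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
\textbf{Given:} & #2\\ \textbf{Question:} & #3\\\bottomrule
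\end{tabularx}\end{center}}

\title{The Cost of Ties: On the Complexity of Recampaigning\\ under Neutral Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A party that does not control the district map can still decide which of its candidates runs where. Recampaigning, introduced by Chavrimootoo and Jeansonne, asks whether the candidates can be placed so that all of them win, with at most $\ell$ winners in each district used. We ask what it is about a voting rule that makes this problem hard.

We prove that priced recampaigning is NP-hard under every neutral voting rule unless, in every district, the sets of candidates that can win together form a delta-matroid. For $\ell=2$ and polynomial-time neutral rules, this criterion is an exact dichotomy between P and NP-complete. For polynomial-time neutral rules under which a unanimous favorite wins alone and a unanimous last choice loses, we obtain a dichotomy for every $\ell$, including the unbounded case, with or without prices: the problem is NP-complete if some election has between $2$ and $\ell$ winners, and is in P otherwise. Recampaigning is also NP-hard under every neutral rule that fills a fixed number $r$ of seats, where $3\le r\le\ell$. Finally, under every anonymous, neutral, Paretian rule that always elects someone, unbounded recampaigning is NP-hard with three districts, while under one such rule the unpriced problem is easy with two.
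\end{abstract}

\section{Introduction}

District lines are often drawn by whoever holds power. The opposition must take the map as given, but it can still choose where each of its candidates stands. Chavrimootoo and Jeansonne~\cite{CJ26} recently formalized this choice as \emph{recampaigning}, a relative of electoral control by adding candidates~\cite{BTT92}. The party must distribute its candidates over the districts so that each of them wins and no district it enters has more than $\ell$ winners. In the priced version, it must also respect a budget.

For $\ell=1$, they characterize all voting rules under which the problem is in P\@. For larger $\ell$, their results concern particular families of rules. Recampaigning is in P for polynomial-time resolute rules and for the rule that elects everyone. It is NP-complete for nontrivial pure scoring rules when $\ell=2$, and for $t$-approval and $t$-veto when $\ell$ is larger or unbounded. They note that merely allowing several winners can change the complexity drastically. They also ask whether natural rules separate the variants of the problem, and whether domain restrictions such as single-peakedness make it easy.

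The best-known dichotomy theorems for election problems range over scoring rules. Examples are those for weighted manipulation~\cite{HH07}, possible winners~\cite{BD10,BR12}, and control by adding voters~\cite{HHS14}. Another line of work derives hardness from axioms. It goes back to Bartholdi, Tovey, and Trick~\cite{BTT89}, and includes results on weighted control of Condorcet-consistent rules~\cite{FHH15} and on committee selection~\cite{Don26}. We seek dichotomies that, like those hardness results, assume no formula for the rule. Our question is the following.

\begin{quote}
If all we know about a voting rule is that it ignores the names of the candidates, what decides whether recampaigning under it is tractable?
\end{quote}

The condition that we arrive at comes from matching theory. Feder~\cite{Fed01} showed that, in the presence of constants, a hard Boolean constraint problem stays hard when each variable occurs only twice, unless all its relations are \emph{delta-matroids}~\cite{Bou87}; see also~\cite{KKR19}. The corresponding boundary for degree-constrained subgraphs is the gap condition in Cornu\'ejols's theorem~\cite{Cor88}. Our first hardness proof adapts Feder's idea. Neutrality lets us copy a single district as often as we like, so one finite district can make a rule hard, however the rule behaves elsewhere. The unpriced problem needs further arguments, because every candidate may enter every district and an arbitrary rule need not turn away the unwanted ones.

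\textbf{Contributions:} All of the following results are for neutral rules.
\begin{enumerate}
\item Unless the winning slates of every district form a delta-matroid, priced recampaigning is NP-hard. If a unanimous last choice always loses, so is unpriced recampaigning. This holds for every $\ell$ and for the unbounded problem (Theorem~\ref{t:exchange}).
\item For $\ell=2$ we give an algorithm for the remaining case. This classifies priced 2-recampaigning for \emph{all} polynomial-time neutral rules (Theorem~\ref{t:two}).
\item For polynomial-time rules under which a unanimous favorite wins alone and a unanimous last choice loses, we classify every variant. It is NP-complete if some election has between $2$ and $\ell$ winners, and in P otherwise (Theorem~\ref{t:threshold}). The class contains plurality, Borda, Copeland, maximin, Schulze, the top cycle, and Condorcet. No rule in it separates priced from unpriced recampaigning (Corollary~\ref{c:reductions}).
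\item Two results need no form of unanimity. Every rule that fills exactly $r$ seats, $3\le r\le\ell$, is hard (Theorem~\ref{t:seats}). Among anonymous, homogeneous rules that always elect someone, only the rule that elects everyone has an easy priced problem for all finite $\ell$, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{t:symmetric}).
\item Under anonymous, Paretian rules that always elect someone, hardness for $\ell\ge2$ persists when all voters and candidates lie on one line (Theorem~\ref{t:line}), and the unbounded problem is hard with three districts (Theorem~\ref{t:three}).
\end{enumerate}
We do not prove that the delta-matroid condition suffices for tractability when $\ell\ge3$.

\textbf{Organization:} Section~\ref{s:prelims} gives the axioms and the models. Section~\ref{s:properties} introduces the exchange condition and relates recampaigning to a covering problem. Section~\ref{s:worst} proves the classifications, and Section~\ref{s:districts} treats a constant number of districts. We end with open problems.

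\section{Preliminaries}\label{s:prelims}

We write $[n]=\{1,\ldots,n\}$, and $X\sd Y$ for the symmetric difference of two sets. All reductions are polynomial-time many-one reductions.

\subsection{Elections and Voting Rules}

An election $(C,V)$ consists of a finite set $C$ of candidates and a nonempty list $V$ of linear orders over $C$. A voting rule $\cale$ assigns to it a possibly empty winner set $\cale(C,V)\subseteq C$. If the votes rank more candidates than those in $C$, they are first restricted to $C$. An election is \emph{full} if all its candidates win. A rule is
\begin{itemize}
\item \emph{neutral} if renaming the candidates, by any bijection, renames the winners in the same way;
\item \emph{anonymous} if the order of the list $V$ is irrelevant;
\item \emph{homogeneous} if repeating the list $V$ several times does not change the winners;
\item \emph{nonempty} if every election with a candidate has a winner;
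\item \emph{Paretian} if $b$ loses whenever some candidate is ranked above $b$ in every vote.
\end{itemize}
A rule satisfies \cond{First-Wins} if a candidate ranked first in every vote is the unique winner. It satisfies \cond{Last-Loses} if a candidate ranked last in every vote loses whenever there are at least two candidates. We call a rule \emph{unanimous} if it satisfies both. Nonempty Paretian rules, such as plurality, Borda, Copeland, maximin, Schulze, and Kemeny, are unanimous. So are the top cycle and Condorcet's rule.

It is classical that symmetry forces ties (see~\cite{Mou83}).

\begin{observation}\label{o:symmetry}
Let $\cale$ be anonymous, neutral, and nonempty. If a group acts transitively on $C$ and each of its elements maps the multiset of votes to itself, then $(C,V)$ is full.
\end{observation}

Indeed, the winner set is nonempty and invariant under the group. An example is the \emph{cyclic} election on $m$ candidates, whose votes are the $m$ cyclic shifts of one order.

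\subsection{The Models}

Throughout, $\ell$ is a positive integer or $\infty$. A \emph{district with pool $A$} is a pair $D=(C,V)$, where $C$ is a possibly empty set of \emph{incumbents}, disjoint from $A$, and $V$ is a nonempty list of votes over $C\cup A$. A set $S\subseteq A$ is a \emph{slate} of $D$ if
\[
S=\emptyset,\qquad\text{or}\qquad S\subseteq\cale(C\cup S,V)\ \text{ and }\ |\cale(C\cup S,V)|\le\ell .
\]
Let $\calf_\ell(D)$ be the family of slates. In these terms, the problem of~\cite{CJ26} reads as follows.

\LANGDEF{$\cale$ Constructive $\ell$-Recampaigning (\crc{\ell})}
{A set $A$ of additional candidates and districts $D_1,\ldots,D_k$ with pool $A$.}
{Are there pairwise disjoint slates $S_i\in\calf_\ell(D_i)$, $i\in[k]$, whose union is $A$?}

The case $\ell=\infty$ is \emph{unbounded} recampaigning. In the priced problem \pcrc{\ell}, we are also given positive integer prices $\pi(i,a)$ and a budget $B$, and we require $\sum_i\sum_{a\in S_i}\pi(i,a)\le B$. Unlike~\cite{CJ26}, we require every district to have a voter, since the unanimity conditions are meaningless otherwise. This only strengthens hardness results.

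A rule satisfies $\ell$-\cond{Winner} if one can decide in polynomial time, given $(C,V)$ and $p$, whether $p\in\cale(C,V)$ and $|\cale(C,V)|\le\ell$. In that case slates can be recognized in polynomial time, so both problems are in NP\@. We use the following known facts.

\begin{proposition}[\cite{CJ26}]\label{p:known}
Let $\cale$ be a voting rule and let $\ell$ be finite.
\begin{enumerate}
\item If \crc{\ell} or \pcrc{\ell} is in $\mathrm P$, then $\cale$ satisfies $\ell$-\cond{Winner}.
\item If $\cale$ satisfies $1$-\cond{Winner}, then \crc{1} and \pcrc{1} are in $\mathrm P$.
\item If $\cale$ always elects every candidate, then \pcrc{\ell} is in $\mathrm P$.
\end{enumerate}
\end{proposition}

Our reductions contain only a finite amount of information about the rule, so none of the hardness results assumes that the rule is computable. Two of them start from the following problem.

\LANGDEF{$(2,1)$-SAT}
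{A CNF formula with at least two literals per clause, in which each variable occurs twice positively and once negatively, in three different clauses.}
{Is the formula satisfiable?}

It is NP-complete by the standard construction of Tovey~\cite{Tov84}. Take a 3-CNF formula and write each clause twice. Replace the occurrences of each variable by new variables $x_1,\ldots,x_d$, and add the clauses $x_i\vee\neg x_{i+1}$, with indices modulo $d$. Finally, negate the variables that occur twice negatively.

In those reductions, each occurrence of a literal is called a \emph{token}. For a variable $x$, we write $t_x$ for its negative token and $t'_x,t''_x$ for its positive tokens.

\section{Relationships and Properties}\label{s:properties}

A nonempty family $\calf$ of sets is a \emph{delta-matroid} if for all $X,Y\in\calf$ and all $u\in X\sd Y$ there is a $u'\in X\sd Y$, possibly equal to $u$, such that $X\sd\{u,u'\}\in\calf$.

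\begin{definition}[$\ell$-\cond{Exchange}]
A voting rule satisfies $\ell$-\cond{Exchange} if $\calf_\ell(D)$ is a delta-matroid for every district $D$, with any pool.
\end{definition}

Informally, a party that wants to move from one slate to another can begin with whichever change it likes, and repair the damage with at most one more of the planned changes.

\begin{example}
Under plurality, take a district with no incumbents and the votes $c>a>b$ and $c>b>a$. For $\ell\ge2$, its nonempty slates are the three singletons and $\{a,b\}$. Bringing $c$ into $\{a,b\}$ forces both $a$ and $b$ out, so $\ell$-\cond{Exchange} fails.
\end{example}

The example is typical. Say that a rule \emph{has an $\ell$-tie} if some election has at least $2$ and at most $\ell$ winners.

\begin{proposition}\label{p:tie}
A rule that satisfies \cond{First-Wins} and has an $\ell$-tie violates $\ell$-\cond{Exchange}.
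\end{proposition}
\begin{proof}
Take an election with winner set $W$, where $2\le|W|\le\ell$. Make its losers the incumbents of a district. Let the pool be $W\cup\{c\}$, where $c$ is a new candidate ranked first in every vote. Then $W$ and $\{c\}$ are slates, and no other slate contains $c$. Each set $W\sd\{c,u'\}$ contains $c$ and a member of $W$, so it is not a slate.
\end{proof}

We next show that any violation of the exchange condition is a source of hardness. Fix a finite set $N$ and a family $\calf\subseteq2^N$ with $\emptyset\in\calf$. A \emph{copy} of $\calf$ in a set $A$ is an injection $\varphi\colon N'\to A$, where $N'\subseteq N$. The copy can \emph{cover} the sets $\varphi(S)$ with $S\in\calf$ and $S\subseteq N'$.

\LANGDEF{$\calf$-Cover}
{A finite set $A$ and a list of copies of $\calf$ in $A$.}
{Can each copy cover one set so that every element of $A$ is covered exactly once?}

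The next lemma is an analogue of Feder's theorem~\cite{Fed01}. We prove it directly, because two copies cannot simply be told to agree on an element. They can only compete for it.

\begin{lemma}\label{l:cover}
If $\calf$ is not a delta-matroid, then $\calf$-\cond{Cover} is NP-hard.
\end{lemma}
\begin{proof}
We may allow some elements to be \emph{optional}, meaning that they must be covered at most once. The others are \emph{mandatory}. To remove optional elements, let $M$ be a minimal nonempty member of $\calf$, and take $|M|$ disjoint replicas of the instance. For each optional element, add a copy that maps $M$ onto the replicas of that element. Then make all elements mandatory. A solution of the old instance, repeated in every replica, is completed by the new copies. Conversely, a solution of the new instance gives a solution of the old one in each replica.

Choose $X,Y\in\calf$ and $u\in X\sd Y$ violating the delta-matroid axiom, with $|X\sd Y|$ minimum. Then $|X\sd Y|\ge3$. Moreover,
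\begin{equation}\label{e:switch}
\text{if $Z\in\calf$, $X\cap Y\subseteq Z\subseteq X\cup Y$, and $Z$ agrees with $Y$ on $u$, then $Z=Y$,}
\end{equation}
since otherwise $X,Z,u$ would be a smaller violation.

We reduce from $(2,1)$-SAT\@. Each clause is a mandatory element. An element is \emph{private} if it occurs in only one copy.

\medskip\noindent\textbf{Case 1: \boldmath$\calf$ is closed under taking subsets.}
Here $u\notin X$, since otherwise $X\sd\{u\}\in\calf$. Applying~\eqref{e:switch} to $(X\cap Y)\cup\{u\}$ gives $Y-X=\{u\}$. Hence there are distinct $u',u''\in X-Y$.

For each variable, create a copy with domain $Y\cup\{u',u''\}$. It maps $X\cap Y$ to private mandatory elements, $u$ to the clause where the variable is negative, and $u',u''$ to the clauses where it is positive. By~\eqref{e:switch} and closure under subsets, its options are to cover the negative clause alone, or any subset of the two positive clauses. So there is a solution exactly when each clause can be given to one of its literals with no variable used in both signs. This means that the formula is satisfiable.

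\medskip\noindent\textbf{Case 2: \boldmath$\calf$ is not closed under taking subsets.}
Let $U$ be a minimal set that is not in $\calf$ but is contained in a member of $\calf$. Let $U^+$ be a minimal member of $\calf$ containing $U$. Pick $p\in U$ and $q\in U^+-U$. By minimality, $U-\{p\}\in\calf$.

A \emph{link from $a$ to $b$} is a copy with domain $U^+$ that maps $p$ to $a$, $q$ to $b$, the set $U-\{p\}$ to private mandatory elements, and everything else to private optional elements. A link can cover neither of $a,b$, and it can cover both. If it covers $a$, then it uses a superset of $U$. This superset must be $U^+$, so the link also covers $b$.

Make every token an optional element, and add a link from each clause to each of its tokens. Fix distinct $u',u''\in(X\sd Y)-\{u\}$. For each variable $x$, create a copy with domain $X\cup Y$, called its \emph{switch}. The switch maps $X\cap Y$ to private mandatory elements and $(X\sd Y)-\{u,u',u''\}$ to private optional elements.

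We attach $u,u',u''$ to the tokens $t_x,t'_x,t''_x$, respectively, in one of two ways. To attach an element \emph{directly}, we map it to the token. To attach it \emph{inversely}, we map it to a new mandatory element $w$ and add a link from $w$ to the token. In the latter case, the link must cover the token if the switch does not cover $w$, and it may leave the token uncovered if the switch does cover $w$. Attach $u$ directly if $u\notin Y$, and inversely otherwise. Attach each of $u',u''$ directly if it is in $Y$, and inversely otherwise. The switch and these links form the \emph{gadget} of $x$. It has two properties.
\begin{enumerate}
\item[(a)] Among the tokens, it can cover exactly $\{t_x\}$ (the switch uses $X$), and it can cover exactly $\{t'_x,t''_x\}$ (the switch uses $Y$).
\item[(b)] In any solution, if it does not cover $t_x$, then it covers $t'_x$ and $t''_x$. Indeed, the set used by the switch then agrees with $Y$ on $u$, so it equals $Y$ by~\eqref{e:switch}.
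\end{enumerate}

$\Longrightarrow$: Given a satisfying assignment, let each gadget cover the tokens of its false literals, using~(a). Cover each clause by the link to one of its true tokens.

$\Longleftarrow$: Given a solution, make $x$ true exactly when its gadget covers $t_x$. By~(b), the gadgets cover all tokens of false literals. Each clause is covered by a link that also covers one of the clause's tokens, so that token belongs to a true literal.
\end{proof}

To pass from copies to districts, we must keep unwanted candidates out. Prices can do this, and so can a hopeless position on the ballots. A district has a \emph{dead spot} if we can mark one place in each vote so that the following holds: whenever new pool candidates $z_1>\cdots>z_d$ are inserted, in this order, at each marked place, no slate contains any of them.

\begin{lemma}\label{l:transfer}
Let $\cale$ be neutral, and let $D$ be a district for which $\calf_\ell(D)$ is not a delta-matroid. Then \pcrc{\ell} is NP-hard. If $D$ has a dead spot, then \crc{\ell} is NP-hard. Both statements hold for instances whose districts have as many votes as $D$.
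\end{lemma}
\begin{proof}
Let $N$ be the pool of $D$. We reduce from $\calf_\ell(D)$-\textsc{Cover}, which is NP-hard by Lemma~\ref{l:cover}. For the $i$th copy $\varphi_i\colon N_i\to A$, form $D_i$ from $D$ by giving the incumbents new names, deleting $N-N_i$, renaming $N_i$ by $\varphi_i$, and inserting $A-\varphi_i(N_i)$ into the votes. By neutrality, the slates of $D_i$ inside $\varphi_i(N_i)$ are exactly the sets that the copy can cover.

If there is a dead spot, make the insertion there, so that $D_i$ has no other slates. In the priced problem, insert anywhere. Let $\pi(i,a)=1$ for $a\in\varphi_i(N_i)$ and $\pi(i,a)=2$ otherwise, and let $B=|A|$. No solution within the budget uses any other slate.
\end{proof}

\section{Worst-Case Complexity}\label{s:worst}

We first prove the general hardness theorem. We then show that it is exact for priced 2-recampaigning, and derive classifications for larger bounds.

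\subsection{Hardness in the Absence of Exchange}

A district without incumbents usually has no dead spot, since anyone who runs there alone wins. The next two lemmas deal with such districts by counting. In a district without incumbents, a nonempty set $S$ is a slate exactly when $|S|\le\ell$ and $(S,V)$ is full.

\begin{lemma}\label{l:tight}
Let $\cale$ be neutral, and let $\nu\ge1$ and $r$ be integers with $2\le r\le\ell$. Suppose that, among elections with $\nu$ votes, some election with $r$ candidates is full, and none with more than $r$ and at most $\ell$ candidates is full.
\begin{enumerate}
\item If some election with $r$ candidates and $\nu$ votes is not full, then \pcrc{\ell} is NP-hard.
\item If the election with $r$ candidates and $\nu$ identical votes is not full, then \crc{\ell} is NP-hard.
\end{enumerate}
\end{lemma}
\begin{proof}
All elections in this proof have $\nu$ votes. For~(2), choose a full $r$-candidate election whose votes have a common suffix that is as long as possible. Let $j$ be its length and let $s=r-j$. The votes are not identical, so $s\ge2$. We can make them identical by swapping adjacent candidates within the first $s$ positions. For~(1), let $j=0$ and $s=r$. Here adjacent swaps lead from a full election to one that is not full.

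In either case we obtain a full election with a common suffix of length $j$, a \emph{special} vote, and two candidates $a,b$ outside the suffix, such that $a$ is immediately above $b$ in the special vote and swapping them there destroys fullness. Let $R$ be the other $s-2$ candidates outside the suffix.

\medskip\noindent\textbf{The districts.}
From this election we build districts without incumbents, as follows. Delete the suffix. Replace $a$ by a list $a_1>\cdots>a_p$ and $b$ by a list $b_1>\cdots>b_q$. In the special vote, interleave the two lists in a way that we may choose. Replace $R$ by $s-2$ new candidates. The candidates now present form the \emph{head} of the district. Append all other members of $A$ to every vote in one fixed order. A candidate is \emph{private} if it lies in only one head. The candidates replacing $R$ are always private.

Call two members of the lists an \emph{allowed pair} if, together with the copy of $R$ and $j$ candidates outside the head, they form a slate. By neutrality, $\{a_h,b_i\}$ is allowed exactly when $a_h$ precedes $b_i$ in the special vote. Also, all pairs $\{a_h,a_i\}$ give the same election up to renaming, so either all of them are allowed or none is.

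Take a $(2,1)$-SAT formula with $n$ variables and $m$ clauses, and note that $m\le 3n/2$. Introduce the $3n$ tokens and a \emph{spare} $g_x$ for each variable $x$. We create $k=3n$ districts.
\begin{itemize}
\item There is one district for each variable $x$. If pairs of $a$'s are not allowed, use the interleaving $a_1>b_1>a_2>b_2$, and identify these four candidates with $t'_x,t''_x,g_x,t_x$, in this order. Otherwise use $a_1>b_1>a_2>a_3$, and identify them with $t_x,g_x,t'_x,t''_x$. In both cases $\{t_x,g_x\}$ and $\{t'_x,t''_x\}$ are allowed, while $\{g_x,t'_x\}$ and $\{g_x,t''_x\}$ are not. Hence every allowed pair contains $t_x$ or equals $\{t'_x,t''_x\}$.
\item There are $2n$ \emph{selectors}. In a selector, $p=1$, and $a_1$ is private and precedes all the $b_i$ in the special vote. For each clause, one selector has the clause's tokens as its $b_i$. In the other $2n-m$ selectors, the $b_i$ are all the tokens and spares.
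\end{itemize}
Together the heads contain $4n+2n+(s-2)k=sk$ candidates. Let $A$ consist of these and $jk$ \emph{dummies}, which lie in no head. Thus $|A|=rk$. For~(1), charge $1$ for placing a candidate in a district whose head contains it, charge $2$ otherwise, and let $B=|A|$.

$\Longrightarrow$: Suppose that the formula has a satisfying assignment. Give each district its private candidates and $j$ dummies. Give the district of $x$ the pair $\{t_x,g_x\}$ if $x$ is true, and $\{t'_x,t''_x\}$ otherwise. Give each clause's selector one of its true tokens. Exactly $2n-m$ tokens and spares remain, and we give one to each remaining selector.

$\Longleftarrow$: No slate has more than $r$ members, so in a solution each district receives exactly $r$. At least $s$ of them lie in its head. In~(1) this follows from the budget. In~(2), a slate with fewer would give a full $r$-candidate election with a common suffix longer than $j$. There are only $sk$ nondummies, so each district receives exactly $s$ members of its head and $j$ dummies. In particular, private candidates go to their own districts.

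Thus each variable's district receives an allowed pair, and each clause's selector receives one of the clause's tokens. Make $x$ true exactly when its district receives $t_x$. The variables' districts then hold all tokens of false literals, so every clause contains a true literal.
\end{proof}

\begin{lemma}\label{l:open}
Let $\cale$ be neutral and satisfy \cond{Last-Loses}. Suppose that, for some $\nu\geq 1$, a lone candidate wins with $\nu$ votes, and some election with $\nu$ votes and $s$ candidates is full, where $2\le s\le\ell$. Then \crc{\ell} is NP-hard.
\end{lemma}
\begin{proof}
If $s=2$ is the only possible choice for this $\nu$, apply Lemma~\ref{l:tight}(2) with $r=2$. Otherwise fix a choice with $s\ge3$. We reduce from Exact Cover by $s$-Sets. That problem is NP-complete, as one sees by taking 3-Dimensional Matching~\cite{GJ79} and adding $s-3$ duplicates of one coordinate.

Let $S_1,\ldots,S_k$ be $s$-element subsets of a set $U$ of size $sq$, where without loss of generality $k\ge q$. Let $A$ consist of $U$ and $k-q$ dummies. District $D_i$ has no incumbents. Its votes are those of the full election, with the candidates renamed to $S_i$, followed by $A-S_i$ in a fixed order. The set $S_i$ and all singletons are slates. Hence an exact cover gives a solution, in which each unused district takes one dummy.

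Conversely, by \cond{Last-Loses}, a slate of $D_i$ with at least two members is contained in $S_i$. So every slate $S$ of $D_i$ satisfies
\[
|S|\le 1+\tfrac{s-1}{s}\,|S\cap U|,
\]
with equality only if $S=S_i$ or $S$ is a single dummy. Summed over the slates of a solution, both sides equal $k+(s-1)q$. Equality therefore holds in every district, and the sets $S_i$ that are used form an exact cover.
\end{proof}

We can now prove the main theorem of this subsection.

\begin{theorem}\label{t:exchange}
Let $\cale$ be a neutral rule that violates $\ell$-\cond{Exchange}, where $\ell$ may be $\infty$. Then \pcrc{\ell} is NP-hard. If $\cale$ also satisfies \cond{Last-Loses}, then \crc{\ell} is NP-hard.
\end{theorem}
\begin{proof}
Let $D$ be a district, with $\nu$ votes, whose slates do not form a delta-matroid. The first claim is Lemma~\ref{l:transfer}. Assume \cond{Last-Loses}. If $D$ has an incumbent, or if a lone candidate loses with $\nu$ votes, then the bottom of the votes is a dead spot, since the lowest inserted candidate who runs is a loser. So Lemma~\ref{l:transfer} applies again.

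Otherwise, $D$ has no incumbents and a lone candidate wins. A violation of the delta-matroid axiom requires $|X\sd Y|\ge3$, so some slate has at least two members. This slate gives a full election, and Lemma~\ref{l:open} applies.
\end{proof}

The second claim needs some assumption beyond neutrality. The rule that elects everyone if there are exactly three candidates, and no one otherwise, violates 3-\cond{Exchange}, yet its unpriced problem is in~P~\cite{CJ26}.

\subsection{2-Recampaigning}

For $\ell=2$ we prove the converse of Theorem~\ref{t:exchange}. We use the following result of Dudycz and Paluch~\cite{DP21} and Kobayashi~\cite{Kob25}, which builds on~\cite{Cor88}; see~\cite{SX27} for a strongly polynomial algorithm.

\begin{proposition}\label{p:factor}
Suppose that we are given a graph with integer edge weights and, for each vertex, a nonempty set of allowed degrees whose consecutive members differ by at most two. In polynomial time we can find a minimum-weight edge set that gives every vertex an allowed degree, or report that none exists.
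\end{proposition}

\begin{lemma}\label{l:algorithm}
If $\cale$ satisfies $2$-\cond{Winner} and $2$-\cond{Exchange}, then \pcrc{2} and \crc{2} are in $\mathrm P$.
\end{lemma}
\begin{proof}
It suffices to treat the priced problem. Slates have at most two members, so we can list them in polynomial time. We first describe the slates of one district. Let $Q$ be their union.

If $\{a,b\}$ is a slate and $c\in Q-\{a,b\}$, then exchanging from $\{a,b\}$ toward a slate containing $c$ shows that $\{a,c\}$ or $\{b,c\}$ is a slate. Hence ``equal, or not a slate together'' is an equivalence relation on $Q$. Two candidates of $Q$ form a slate exactly when they lie in different classes.

Next, either all singletons in a class are slates or none is. This is clear if there is only one class. Otherwise, let $\{a\}$ be a slate, let $a'\ne a$ be in the same class, and let $b$ be in another class. Exchanging from $\{a\}$ toward $\{a',b\}$ at $a'$ gives one of $\{a,a'\}$, $\{a,a',b\}$, and $\{a'\}$. Only the last can be a slate. Call a class \emph{solo} if its singletons are slates.

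We build a graph with one vertex for each $a\in A$. For each district $D_i$ we add the following.
\begin{itemize}
\item For each class $K$, two adjacent vertices $x_K$ and $y_K$, and an edge of weight $\pi(i,a)$ from $x_K$ to each $a\in K$.
\item Three \emph{seats} $s_0,s_1,s_2$. Every $y_K$ is adjacent to $s_1$ and $s_2$, and also to $s_0$ if $K$ is solo.
\item Vertices $s'$ and $h$, and the edges $s_0s'$, $s'h$, $s_1h$, and $s_2h$.
\end{itemize}
All unspecified weights are $0$. Each vertex $h$ may have degree $0$, $2$, or $3$. All other vertices must have degree $1$.

Consider a feasible edge set. For each class $K$, either $x_Ky_K$ is chosen, or $x_K$ takes one candidate of $K$ and $y_K$ occupies one seat. Let $\sigma_j$ be $1$ if $s_j$ is occupied and $0$ otherwise. The remaining edges are forced, and $h$ has degree $2+\sigma_0-\sigma_1-\sigma_2$. This degree is allowed exactly when no seat, only $s_0$, or exactly two seats are occupied.

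So the district can take precisely the empty set, one candidate from a solo class, or two candidates from different classes. These are its slates. Each candidate is taken by exactly one district, and the weight equals the total price. Proposition~\ref{p:factor} completes the proof.
\end{proof}

\begin{theorem}\label{t:two}
Let $\cale$ be a neutral rule.
\begin{enumerate}
\item If $\cale$ violates $2$-\cond{Winner}, then \pcrc{2} is not in $\mathrm P$.
\item Otherwise, \pcrc{2} is in $\mathrm P$ if $\cale$ satisfies $2$-\cond{Exchange}, and is NP-complete if it does not.
\end{enumerate}
If $\cale$ satisfies \cond{Last-Loses}, the same statements hold for \crc{2}.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{p:known}(1), Lemma~\ref{l:algorithm}, and Theorem~\ref{t:exchange}.
\end{proof}

\subsection{Unbounded and \boldmath$\ell$-Recampaigning}

For unanimous rules we obtain a complete classification. A single tie, in any one election, decides the matter.

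\begin{theorem}\label{t:threshold}
Let $\cale$ be a polynomial-time computable, neutral, unanimous rule, and let $\ell$ be a positive integer or $\infty$. If $\cale$ has an $\ell$-tie, then \crc{\ell} and \pcrc{\ell} are NP-complete. Otherwise both are in $\mathrm P$. For the priced problem, \cond{First-Wins} may replace unanimity.
\end{theorem}
\begin{proof}
If there is an $\ell$-tie, use Proposition~\ref{p:tie} and Theorem~\ref{t:exchange}. If there is none, then $\calf_\ell(D)=\calf_1(D)$ for every district $D$, and Proposition~\ref{p:known}(2) applies.
\end{proof}

Within this class, and unless $\mathrm P=\mathrm{NP}$, the unbounded problem is therefore easy \emph{only} for the resolute rules, whose tractability was shown in~\cite{CJ26}. The threshold need not be at $\ell=2$. Consider the top cycle, with pairwise ties decided by the first vote. It can have three winners but never exactly two. So 2-recampaigning under it is in P, and 3-recampaigning is NP-complete.

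Chavrimootoo and Jeansonne construct rules for which, unless $\mathrm P=\mathrm{NP}$, priced recampaigning does not reduce to unpriced recampaigning, or bounded to unbounded recampaigning. They ask for natural rules with these properties. There are no neutral, unanimous ones.

\begin{corollary}\label{c:reductions}
For every polynomial-time computable, neutral, unanimous rule $\cale$ and every $\ell$,
\[
\pcrc{\ell}\ \le_m^p\ \crc{\ell}\ \le_m^p\ \crc{\infty}.
\]
\end{corollary}
\begin{proof}
If $\cale$ has an $\ell$-tie, all three problems are NP-complete. Otherwise the first two are in P, and by unanimity each of the three has both Yes-instances and No-instances.
\end{proof}

Anonymity supplies ties of its own, so for anonymous rules we can weaken unanimity or drop it altogether.

\begin{theorem}\label{t:symmetric}
Let $\cale$ be anonymous, neutral, and nonempty, and let $\ell\ge2$.
\begin{enumerate}
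\item If $\cale$ satisfies \cond{Last-Loses}, then \crc{\ell} is NP-hard, also for $\ell=\infty$.
\item If $\ell$ is finite and the election with $\ell$ candidates and $\ell$ identical votes has a loser, then \crc{\ell} is NP-hard.
\item If $\ell$ is finite, $\cale$ is homogeneous, and some election with $\ell$ candidates has a loser, then \pcrc{\ell} is NP-hard.
\end{enumerate}
Consequently, if $\mathrm P\ne\mathrm{NP}$ and $\cale$ is homogeneous, then \pcrc{\ell} is in $\mathrm P$ for all finite $\ell$ if and only if $\cale$ always elects every candidate.
\end{theorem}
\begin{proof}
Cyclic elections are full by Observation~\ref{o:symmetry}. So (1) follows from Lemma~\ref{l:open} with $\nu=s=2$, and (2) follows from Lemma~\ref{l:tight}(2) with $\nu=r=\ell$. For~(3), suppose that the election with a loser has $d$ votes. Repeat its votes $\ell$ times, and repeat those of the cyclic election on $\ell$ candidates $d$ times. Then Lemma~\ref{l:tight}(1) applies with $\nu=d\ell$ and $r=\ell$. The last claim follows from~(3) and Proposition~\ref{p:known}(3), since an election with a loser has at least two candidates.
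\end{proof}

In multimember districts, several candidates win by design. Say that a rule \emph{fills $r$ seats} if every election with at least $r$ candidates has exactly $r$ winners. For $r\ge3$, neutrality alone implies hardness.

\begin{theorem}\label{t:seats}
If a neutral rule $\cale$ fills $r$ seats and $3\le r\le\ell$, then \crc{\ell} is NP-hard, even with one vote per district.
\end{theorem}
\begin{proof}
By neutrality, in an election with one vote and $m\ge r$ candidates the winners occupy a fixed set $P_m\subseteq[m]$ of $r$ positions. Take a district with one vote and $c=r^3$ incumbents. The \emph{gap} of a pool candidate is the number of incumbents ranked above it. Let the pool contain $r$ candidates in each of the gaps $0,\ldots,c$. A set of $j\geq 1$ pool candidates with gaps $g_1\le\cdots\le g_j$ is a slate exactly when
\[
g_i+i\in P_{c+j}\quad\text{for all } i\in[j].
\]
This forces $j\le r$. Hence at most $r^3$ gaps occur in slates, however many candidates we insert. There are $c+1$ gaps, so the district has a dead spot. By Lemma~\ref{l:transfer}, it remains to show that the slates do not form a delta-matroid. Suppose that they do.

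We use the well-known fact that each member $S$ of a delta-matroid is contained in a member of maximum size. To see it, choose a member $T$ of maximum size with $|S-T|$ minimum. Exchanging from $T$ toward $S$ at an element of $S-T$ would have to remove an element of $T-S$, and so would give a better choice.

Slates of size $r$ exist. They all have the same list of gaps, namely $p_i-i$ for $i\in[r]$, where $P_{c+r}=\{p_1<\cdots<p_r\}$. Singleton slates occur in the $r$ different gaps $p-1$, for $p\in P_{c+1}$. By the fact above, the list therefore consists of $r$ different gaps, and every slate uses only these gaps, each at most once.

Now let $P_{c+2}=\{q_1<\cdots<q_r\}$. For each $i<r$ there is a slate with the two gaps $q_i-1\le q_{i+1}-2$, and these must differ. Thus
\[
q_1-1<q_2-2<q_2-1<q_3-2<\cdots<q_r-2
\]
are $2r-2$ different gaps that occur in slates. Since $2r-2>r$, this is a contradiction.
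\end{proof}

The theorem fails for two seats, unless $\mathrm P=\mathrm{NP}$. Consider the rule that elects the first and the last candidate of the first vote. A district then has one seat for a candidate whom that vote ranks above all incumbents, and one for a candidate whom it ranks below all incumbents. So priced recampaigning with $\ell\ge2$ is a weighted bipartite matching problem.

We finish this section with domain restrictions. Call an instance \emph{one-dimensional} if all candidates and all voters, across all districts, can be placed on the real line so that each voter ranks the candidates by increasing distance. Such an instance is single-crossing, and it is single-peaked with one axis for all districts.

\begin{theorem}\label{t:line}
Let $\cale$ be anonymous, neutral, nonempty, and Paretian, and let $2\le\ell\le\infty$. Then \crc{\ell} is NP-hard for one-dimensional instances with two votes per district and no incumbents.
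\end{theorem}
\begin{proof}
We reduce from the following NP-complete problem~\cite[SP17]{GJ79}.

\LANGDEF{Numerical Matching with Target Sums}
{Disjoint $k$-element sets $X$ and $Y$, a positive integer $s(a)$ for each $a\in X\cup Y$, and positive integers $T_1,\ldots,T_k$.}
{Can $X\cup Y$ be partitioned into pairs $\{x_i,y_i\}$, with $x_i\in X$ and $y_i\in Y$, such that $s(x_i)+s(y_i)=T_i$ for all $i\in[k]$?}

Let $A=X\cup Y$, and let $M$ be an integer larger than all numbers in the input. Choose distinct rationals $\varepsilon_a\in(0,1/4)$ for $a\in A$. Place $x\in X$ at $s(x)-M+\varepsilon_x$ and $y\in Y$ at $s(y)+M+\varepsilon_y$. Place the two voters of $D_i$ at $T_i/2\pm1/4$.

The sum of two candidates' positions has fractional part in $(0,1/2)$, so no voter is indifferent between two candidates. The voters of $D_i$ disagree on a pair exactly when that sum lies between $T_i-1/2$ and $T_i+1/2$. This happens exactly when the pair is $\{x,y\}$ with $x\in X$, $y\in Y$, and $s(x)+s(y)=T_i$.

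Each such pair is a slate by Observation~\ref{o:symmetry}. Since $\cale$ is Paretian, no slate contains any other pair. In particular, no slate has three members. There are $2k$ candidates and $k$ districts, so the solutions are exactly the required partitions.
\end{proof}

\section{Parametrizing by Number of Districts}\label{s:districts}

For finite $\ell$ and rules satisfying $\ell$-\cond{Winner}, recampaigning is fixed-parameter tractable in the number of districts, while the unbounded problem is para-NP-hard under $t$-approval~\cite{CJ26}. We show that para-NP-hardness also follows from the classical axioms alone. The same reduction works for all rules in the theorem. Symmetry makes the intended slates win, and the Pareto condition excludes unintended solutions.

\begin{theorem}\label{t:three}
Let $\cale$ be anonymous, neutral, nonempty, and Paretian. Then \crc{\infty} is NP-hard with three districts and no incumbents. There is a rule with these properties for which \crc{\infty} with two districts is in $\mathrm P$.
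\end{theorem}
\begin{proof}
Suppose that $A$ is partitioned into \emph{blocks} of a common size $s$, and that the blocks are partitioned into $h$ nonempty \emph{menus}. Index the menus by $\mathbb Z_h$ and the members of each block by $\mathbb Z_s$. We define a district with no incumbents and one vote for each $(x,y)\in\mathbb Z_h\times\mathbb Z_s$. This vote lists the menus cyclically, starting from $x$. Within each menu it lists the blocks in a fixed order. Within each block it lists the candidates cyclically, starting from $y$. The district has two properties.
\begin{enumerate}
\item[(a)] The union of one block from each menu is a slate. Its members are indexed by $\mathbb Z_h\times\mathbb Z_s$, and the translations of this group permute the restricted votes. So Observation~\ref{o:symmetry} applies.
\item[(b)] A slate meets at most one block of each menu. Indeed, all votes agree on two candidates from different blocks of one menu, and $\cale$ is Paretian.
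\end{enumerate}

We reduce from deciding whether a cubic graph has a proper edge coloring with three colors, which is NP-complete~\cite{Hol81}. Let $A$ consist of the triples $(v,e,c)$, where $v$ is an endpoint of the edge $e$ and $c\in[3]$. District $D_1$ has one menu for each edge $e=vw$, made of the three blocks $\{(v,e,c),(w,e,c)\}$, $c\in[3]$. Districts $D_2$ and $D_3$ are identical. Their blocks are singletons. For each vertex $v$ and color $c$, they have the three-element menu $M_{v,c}=\{(v,e,c)\mid v\in e\}$.

$\Longrightarrow$: Given a proper coloring, send to $D_1$, for each edge, the block of its color. This removes exactly one candidate from each $M_{v,c}$. Send one of the other two to $D_2$ and one to $D_3$. By~(a), all three districts receive slates.

$\Longleftarrow$: Consider a solution. By~(b), the candidates in $D_1$ that belong to an edge all have the same color. Give the edge that color, or any color if there are no such candidates. By~(b) again, $D_2$ and $D_3$ together take at most two members of $M_{v,c}$, so $D_1$ takes at least one. Hence every vertex sees all three colors on its three edges, and the coloring is proper.

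For the last claim, take the Pareto rule, which elects every candidate to whom no other candidate is unanimously preferred. A set is a slate exactly when none of its members is unanimously ranked below an incumbent or another member. With two districts, the placement of a candidate is a Boolean variable, and these conditions are clauses with at most two literals. So the problem reduces to 2-SAT.
\end{proof}

\section{Conclusion}

We have traced the hardness of recampaigning to a local property of the voting rule. For neutral, unanimous rules, that property is simply the existence of a tie within the winner bound. Table~\ref{table:summary} collects the main results.

\begin{table}[ht]
\centering\small
\caption{Main results, stated for polynomial-time computable neutral rules.}
\label{table:summary}
\begin{tabularx}{\textwidth}{X l X}
\toprule
Further assumptions & Problem & Complexity\\
\midrule
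None & priced, any $\ell$ & NP-complete if $\ell$-\cond{Exchange} fails\\
\cond{Last-Loses} & unpriced, any $\ell$ & NP-complete if $\ell$-\cond{Exchange} fails\\
None & priced, $\ell=2$ & in P if 2-\cond{Exchange} holds, else NP-complete\\
Unanimous & both, any $\ell$ & NP-complete if there is an $\ell$-tie, else in P\\
Fills $r\ge3$ seats & both, $\ell\ge r$ & NP-complete\\
Anonymous, homogeneous, nonempty, sometimes rejects a candidate & priced & NP-complete for some finite $\ell$\\
Anonymous, nonempty, Paretian & both, $\ell\ge2$ & NP-complete in one dimension\\
Anonymous, nonempty, Paretian & both, $\ell=\infty$ & NP-complete with three districts\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Modeling.}
Our reductions rely on renaming candidates. Multiwinner rules that break ties by name are not neutral, and it would be useful to know how much of the theory survives for them. Destructive recampaigning, proposed in~\cite{CJ26}, may also admit an axiomatic treatment.

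\paragraph{Relationships.}
Corollary~\ref{c:reductions} shows that prices add no complexity under neutral, unanimous rules. In general they can, and we have no classification of the unpriced problem for all neutral rules, even for $\ell=2$. Which neutral rules can simulate prices?

\paragraph{Complexity.}
The main open question is whether Theorem~\ref{t:two} extends to every finite $\ell$. Theorem~\ref{t:exchange} supplies the hardness half. The other half is a weighted factor problem with delta-matroid constraints. It is close to Feder's problem on delta-matroid constraint systems~\cite{Fed01,KKR19}, for which we know of no polynomial-time algorithm in general.

\end{document}
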